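# Data Trading With Strategic Owners, Collectors, and Users: Truthful Mechanisms and Their Efficiency Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—The iterative auction of Cao, Chen, and Liu reaches the social optimum of a three-tier data market when all agents take prices as given. We ask how much of this optimum survives when the agents are strategic and their entire utility functions are private. For exclusive data, we give a deterministic mechanism that is truthful in dominant strategies, is individually rational, never runs a deficit, and uses no prior. Its welfare guarantee is independent of the market size. It assumes no capacity limits, diminishing returns in gains, increasing returns in losses, and known elasticity bounds. If gains are homogeneous of degree $b$ and losses of degree $rb$, $r>1$, it obtains the fraction $(2r+1)(2r-1)^{-r/(r-1)}>3/e^2$ of the optimum. This is the best possible worst-case guarantee, even for Bayesian mechanisms. For non-exclusive data, we allow capacities and arbitrary monotone utilities drawn from finite independent priors. A budget-balanced Bayesian mechanism then obtains a quarter of the welfare that would be optimal if all losses were multiplied by $8kH_L$. Here $H_L$ is the harmonic number for $L$ users, and $k$ is one for subadditive gains and never exceeds the number of owners. The order $k\ln L$ cannot be improved.**

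***Index Terms*—Budget balance, data trading, gains from trade, incentive compatibility, non-exclusive data, social welfare.**

## I. Introduction

Data usually reach their users through intermediaries. Owners give up some privacy, collectors pay for gathering and processing, and users benefit from the result. Cao, Chen, and Liu [1] modeled such a market and designed an iterative auction that is efficient, individually rational, and weakly budget balanced. Their analysis treats every agent as a price taker, and the survey [2] lists strategic agents as an open direction. By the Myerson–Satterthwaite theorem [3], full efficiency is impossible for such agents. The question is therefore how much welfare can be kept.

Welfare in this model means gains minus losses, that is, gains from trade. For bilateral trade with independent priors, Deng *et al.* [4] obtained a constant fraction of it, and Liu *et al.* [5] found the tight fraction $1/2$. This fraction extends to matching markets [6] and to multidimensional markets with additive utilities [7]. These mechanisms need a prior, and in general dominant-strategy mechanisms guarantee no constant fraction [8]. Trade reduction [9] and its multi-sided versions [10], [11] need no prior, but their guarantees require the optimum to contain several trades.

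Two other lines of work are close to ours. Bergemann, Heumann, and Morris [12], [13] showed that constant markups are optimal prior-free policies for an iso-elastic seller or buyer. In their models only one side has private information. The literature on cost sharing treats excludable public goods, of which non-exclusive data are an example. In general no multiplicative welfare guarantee is possible there [14], and the related social cost objective loses a logarithmic factor [15]. Dobzinski and Ovadia [16] handle combinatorial valuations by running a Vickrey–Clarke–Groves (VCG) mechanism on an inflated cost function, which must be public.

These results do not cover the market of [1], where three tiers hold private nonlinear functions and one collected record may serve many users. Our contributions are as follows.

1) For exclusive data without capacities, under the returns and elasticity assumptions of Section II-C, we give a prior-free dominant-strategy mechanism whose efficiency is independent of the market size (Theorem 1). For homogeneous utilities, its guarantee is exactly optimal among all mechanisms (Theorem 2).
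2) We show that no prior-free guarantee survives a finite capacity or unbounded elasticities (Proposition 2).
3) We extend the mechanism to non-exclusive data under the same assumptions, at a logarithmic increase in its markup (Theorem 3).
4) For non-exclusive data with capacities, arbitrary monotone utilities, and finite independent priors, we show that private information costs at most a constant factor together with an $O(kH_L)$ inflation of the losses (Theorem 4). This order is tight (Theorem 5).

Our prior-free mechanisms are weighted VCG mechanisms [17], and the idea of a constant markup comes from [12], [13]. The new point is that one markup pays the information rents of all three tiers, with nothing to spare in the worst case. Theorem 4 builds on the Markov-chain and thinning method of [7], which we adapt to shared goods and non-additive utilities.

Section II presents the model and Section III the mechanism. Section IV analyzes exclusive data and Section V non-exclusive data. Section VI gives numerical examples, and Section VII concludes.

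## II. Model

### A. Data Agents

We use the market of [1], with $M$ owners, $N$ collectors, and $L$ users. Owner $m$ authorizes an amount $x_{mn}\ge0$ for collector $n$ and loses $U_m(\mathbf x_m)$. Collector $n$ collects $y_{mn}\in[0,x_{mn}]$ and loses $V_n(\mathbf y_n)$. User $l$ receives a vector $\mathbf z_l\ge\mathbf 0$ and gains $W_l(\mathbf z_l)$. All these functions are continuous, nondecreasing, and zero at the origin. Owners and collectors are called *suppliers*. Owner $m$ has a public capacity $C_m\in(0,\infty]$.

With *exclusive* data, $\mathbf z_l$ is indexed by collectors, and
$$\sum_l z_{nl}\le\sum_m y_{mn},\qquad \sum_n x_{mn}\le C_m .$$
With *non-exclusive* data, the users are partitioned into sets $\mathcal L_n$ served by the respective collectors. The vector $\mathbf z_l$ is indexed by owners, and
$$z_{ml}\le y_{mn}\quad(l\in\mathcal L_n),\qquad x_{mn}\le C_m .$$

### B. Social Welfare and Mechanisms

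Write $W=\sum_lW_l$ and $S=\sum_mU_m+\sum_nV_n$. The social welfare is $W-S$, and its supremum over feasible allocations is $\mathrm{OPT}$.

A mechanism maps reported functions to a feasible allocation and payments. It may randomize, in which case we take expectations over its coins and require them to be finite. Utilities are quasilinear.

A mechanism is *prior-free admissible* on a class of functions if, at every profile in the class, truthful reporting is dominant, every utility is nonnegative, and there is no deficit. Reports must belong to the class. The mechanism has *efficiency* $\rho$ if its welfare is always at least $\rho\,\mathrm{OPT}$.

Now suppose the agents' functions are drawn independently from known priors with finite supports. A mechanism is *Bayesian admissible* if it is Bayesian incentive compatible, is interim individually rational, and has no expected deficit. Let $\mathrm{SB}$ be the supremum of expected welfare over such mechanisms, and let
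$$\mathrm{FB}(\mu)=\mathbb E\,\sup\,(W-\mu S),\qquad \mathrm{FB}=\mathrm{FB}(1).$$
A prior-free admissible mechanism is Bayesian admissible for every such prior on its class. Its efficiency is therefore at most $\mathrm{SB}/\mathrm{FB}$.

### C. Assumptions for the Prior-Free Results

A function $F$ has *increasing increments* if $F(\mathbf u+\mathbf d)-F(\mathbf u)$ is nondecreasing in $\mathbf u\ge\mathbf 0$ for every $\mathbf d\ge\mathbf 0$. *Decreasing increments* are defined by the reverse condition.

**(A1)** Losses have increasing increments, and gains have decreasing increments.

This holds, for example, for sums of convex losses, or of concave gains, of nonnegative weighted totals of the coordinates.

**(A2)** Losses are positive away from the origin. There are known constants $0<a\le b\le1\le p\le q$, with $b<p$, such that for all $s\ge1$, every gain $W_l$, and every loss $F$,
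$$s^aW_l(\mathbf z)\le W_l(s\mathbf z)\le s^bW_l(\mathbf z),\qquad s^pF(\mathbf x)\le F(s\mathbf x)\le s^qF(\mathbf x).$$

Assumption (A2) restricts only the growth along rays. It gives the designer no information about the scale of any function. Throughout,
$$r=\frac pb,\qquad R=\frac qa,\qquad \gamma=\frac1{r-1},\qquad r'=\frac r{r-1}=1+\gamma .$$
The case $R=r$ is that of homogeneous gains and losses.

## III. Mechanism Design

We begin with exclusive data and no capacities.

### A. The System Designer's Problem

A *plan* is a flow $\mathbf f=(f_{mnl})\ge\mathbf 0$ along owner–collector–user paths. It gives the allocation
$$x_{mn}=y_{mn}=\sum_lf_{mnl},\qquad z_{nl}=\sum_mf_{mnl}.$$
Restricting to plans loses no welfare, since unsold data can be discarded and the rest split into paths.

For a markup $\lambda\ge1$, the designer maximizes
$$\Phi(\mathbf f)=W(\mathbf f)-\lambda S(\mathbf f).$$
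Under (A2) the maximum $\Phi^*$ exists. Indeed, for plans of total flow one, $\Phi(s\mathbf f)\le s^bW(\mathbf f)-\lambda s^pS(\mathbf f)$, which is uniformly negative for large $s$.

Let $\Phi_{-i}$ be the maximum over plans that give agent $i$ a zero allocation. It does not depend on the report of $i$, and $0\le\Phi_{-i}\le\Phi^*$.

### B. Summary of Algorithm

**Algorithm 1: The Markup Mechanism.**

1. Collect the reports and choose a plan maximizing $\Phi$.
2. Compute $\Delta_i=\Phi^*-\Phi_{-i}$ for every agent $i$.
3. Charge user $l$ her reported gain minus $\Delta_l$.
4. Pay supplier $j$ her reported loss plus $\Delta_j/\lambda$.

For concave gains and convex losses, this requires $M+N+L+1$ convex programs of the kind considered in [1]. Unlike the auction of [1], it is a direct mechanism.

## IV. Efficiency and Economic Properties of the Mechanism

### A. Economic Properties and Efficiency

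*Proposition 1:* In Algorithm 1, truthful reporting is dominant and gives nonnegative utility.

*Proof:* Fix the other reports, and evaluate $\Phi$ using the true function of agent $i$. If the chosen plan is $\mathbf f$, her utility is $\Phi(\mathbf f)-\Phi_{-i}$ if she is a user. It is $(\Phi(\mathbf f)-\Phi_{-i})/\lambda$ if she is a supplier. A truthful report makes the mechanism maximize this expression, and then $\Phi(\mathbf f)\ge\Phi_{-i}$. ∎

*Lemma 1:* If $F$ has increasing increments, $\mathbf d^i\ge\mathbf 0$, and $\sum_i\mathbf d^i\le\mathbf u$, then
$$\sum_i\big[F(\mathbf u)-F(\mathbf u-\mathbf d^i)\big]\ge F(\mathbf u)-F\Big(\mathbf u-\sum_i\mathbf d^i\Big).$$
The inequality is reversed for decreasing increments.

*Proof:* Remove the vectors $\mathbf d^i$ from $\mathbf u$ one at a time. The drop at step $i$ is at most $F(\mathbf u)-F(\mathbf u-\mathbf d^i)$. Sum over $i$. For the reverse statement, use $-F$. ∎

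*Theorem 1:* Consider exclusive data without capacities, under (A1) and (A2). For all $M,N,L$, Algorithm 1 with $\lambda=2R-1$ is prior-free admissible and has efficiency at least
$$\Big(1+\frac2\lambda\Big)\lambda^{-\gamma}.$$
When $R=r$, this equals
$$\rho(r)=(2r+1)(2r-1)^{-r/(r-1)},$$
which increases from $3/e^2$ to $1$ as $r$ ranges over $(1,\infty)$.

*Proof:* Let $\mathbf f$ be the chosen plan, with gain $W$ and loss $S$.

We first bound the rents. As a function of the plan, $\Phi$ has decreasing increments by (A1). Let $\mathbf f^i$ be the part of $\mathbf f$ that passes through agent $i$. Then $\Delta_i\le\Phi(\mathbf f)-\Phi(\mathbf f-\mathbf f^i)$. Within each tier the vectors $\mathbf f^i$ sum to $\mathbf f$, so Lemma 1 gives
$$\sum_{i\text{ in one tier}}\Delta_i\le\Phi^*. \tag{1}$$

Next, for $s\ge1$, optimality and (A2) give $s^aW-\lambda s^qS\le W-\lambda S$. Differentiating at $s=1$ gives $aW\le\lambda qS$, or equivalently
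$$\Phi^*\le\lambda(R-1)S. \tag{2}$$

The designer's income is the welfare minus the agents' utilities. By (1) and (2), it is at least
$$W-S-\Phi^*-\frac{2\Phi^*}\lambda=(\lambda-1)S-\frac{2\Phi^*}{\lambda}\ge\big(\lambda-1-2(R-1)\big)S=0. \tag{3}$$
Together with Proposition 1, this proves admissibility. It also shows that $W-S\ge(1+2/\lambda)\Phi^*$.

Finally, take any plan with gain $W^\circ$ and loss $S^\circ$. Scale it by the factor $s\le1$ with $s^{p-b}=1/\lambda$. By (A2),
$$\Phi^*\ge s^bW^\circ-\lambda s^pS^\circ=\lambda^{-\gamma}(W^\circ-S^\circ). \tag{4}$$
This proves the efficiency bound.

For the last claim, put $u=2(r-1)$, so that $\ln\rho=\ln(3+u)-(1+2/u)\ln(1+u)$. The inequality $\ln(1+u)\ge2u/(2+u)$ shows that the derivative in $u$ is at least $2/[(1+u)(2+u)(3+u)]>0$. The two limits are immediate. ∎

### B. Optimality

Our upper bounds use the following *test market*. It has $k$ owners, one collector, $L$ users, non-exclusive data, and no capacities. The losses and gains are
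$$U_m=c_mx_m^p,\qquad V=\frac{c_0}k\sum_my_m^p,\qquad W_l=v_lw_l,\quad w_l=\big(\min_mz_{ml}\big)^b .$$
For $k=L=1$, it is also an exclusive market.

Put $c=\sum_{j=0}^kc_j$, $B=\sum_lv_l$, and $w=\max_lw_l$. Every feasible allocation has $W\le Bw$ and $S\ge cw^r$, and both can hold with equality. Hence
$$\mathrm{OPT}=\kappa B^{r'}c^{-\gamma},\qquad \kappa=(1-1/r)r^{-\gamma}.$$

Draw each $c_j$ independently with distribution function $s^\theta$ on $(0,1]$, where $(k+1)\theta>\gamma$. Then $\Gamma=\mathbb E\,c^{-\gamma}$ is finite, because $c\ge\max_jc_j$. Independently, draw the $v_l\ge1$ i.i.d. with a finite moment of order $r'$.

To obtain finite priors, round each $v_l$ down and each $c_j$ up to finite grids containing $1$. As nested grids become dense, monotone convergence gives
$$\mathrm{FB}\longrightarrow\kappa\Gamma\,\mathbb E B^{r'}. \tag{5}$$

*Lemma 2:* Take a Bayesian admissible mechanism for the rounded priors, and run it on the rounded types. Let $\mathcal W$ and $\mathcal S$ be its expected gain and loss evaluated at the unrounded types. Let $\bar w_l(s)=\mathbb E[w_l\mid v_l=s]$. Then its welfare in the rounded market is at most $\mathcal W-\mathcal S$, and
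$$\Big(1+\frac1\theta\Big)\mathcal S\le\mathcal W-\sum_l\int_1^\infty\bar w_l(s)\Pr[v_l\ge s]\,ds. \tag{6}$$
Moreover, every nonnegative function $Y$ of $(v_1,\dots,v_L)$ satisfies
$$\mathbb E[Yw]\le\|Y\|_{r'}\,\Gamma^{1/r'}\mathcal S^{1/r}. \tag{7}$$

*Proof:* Rounding lowers gains and raises losses, which gives the first claim.

For (6) we use the envelope argument of [18]. Sum the incentive constraints between adjacent grid points, starting from individual rationality at $1$. This shows that a user of unrounded type $v$, reporting her rounded type, has interim utility at least $\int_1^v\bar w_l(s)\,ds$. The right side of (6) therefore bounds the users' expected payments from above.

Write the interim loss of supplier $j$ of type $s$ as $s\,h_j(s)$. In the same way, her interim utility is at least $\int_{c_j}^1h_j(s)\,ds$. The expectation of this integral is
$$\int_0^1h_j(s)s^\theta\,ds=\frac1\theta\,\mathbb E[c_jh_j(c_j)].$$
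So the suppliers receive at least $(1+1/\theta)\mathcal S$ in expectation. The absence of a deficit gives (6).

For (7), apply Hölder's inequality to $(Yc^{-1/r})(c^{1/r}w)$, and use the independence of $Y$ and $c$. ∎

*Theorem 2:* Fix $0<b\le1\le p$ with $b<p$, and $\varepsilon>0$. There are finite independent priors on an exclusive market with $M=N=L=1$, no capacities, gains $vz^b$, and losses proportional to the $p$th power, such that
$$\mathrm{SB}\le(\rho(r)+\varepsilon)\,\mathrm{FB}.$$
Thus, when $R=r$, the guarantee of Theorem 1 is the best possible for both prior-free and Bayesian mechanisms.

*Proof:* Use the test market with $k=L=1$ and $\Pr[v\ge s]=s^{-\nu}$ for $s\ge1$, where $\nu>r'$. The integral in (6) equals $\mathcal W/\nu$. Hence
$$\mathcal W\ge\mu\mathcal S,\qquad \mu=\frac{1+1/\theta}{1-1/\nu}.$$
As $\theta\downarrow\gamma/2$ and $\nu\downarrow r'$, we have $\mu\to r(2r-1)$. We may therefore assume $\mu>r$.

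Let $\Lambda=\Gamma\,\mathbb Ev^{r'}$. By (7), $\mathcal W\le\Lambda^{1/r'}\mathcal S^{1/r}$, and so $\mathcal S\le\Lambda\mu^{-r'}$. The function $\Lambda^{1/r'}\mathcal S^{1/r}-\mathcal S$ increases for $\mathcal S\le\Lambda r^{-r'}$. Consequently,
$$\mathcal W-\mathcal S\le\Lambda\mu^{-\gamma}(1-1/\mu).$$
By (5), on sufficiently fine grids the ratio $\mathrm{SB}/\mathrm{FB}$ exceeds
$$\Big(\frac\mu r\Big)^{-\gamma}\frac{1-1/\mu}{1-1/r}$$
by arbitrarily little. This expression tends to $\rho(r)$ as $\mu\to r(2r-1)$. ∎

### C. The Role of Capacities and Elasticities

Capacities can be added to the constraints of Algorithm 1. Proposition 1, (1), and (4) remain valid. Inequality (2), and hence budget balance, remains valid whenever no capacity binds at the chosen plan. The next result shows that some such restriction is unavoidable.

*Proposition 2:* Let $M=N=L=1$. Suppose a possibly randomized mechanism is prior-free admissible under (A1) and (A2) and has efficiency $\rho\ge0$.

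1) If $C_1=1$, then $\rho=0$, even when $R=r$.
2) If $C_1=\infty$ and $R\ge2$, then $\rho\le2\big(32e/(R-1)\big)^{1/r}$.

*Proof:* Let $F(z)=\min(z^a,z^b)$ and $G(z)=\max(z^p,z^q)$. Then $G\ge F^r$ and $G\ge F^R$. Give the user the gain $vF$, the owner the loss $sG$, and the collector the loss $G$. Let $A(v,s)=\mathbb EF(z)$.

For $v\ge8$ and $1\le s\le v/2-1$, trading one unit shows that $\mathrm{OPT}\ge v/2$. Hence $A(v,s)\ge\rho/2$, and Jensen's inequality gives $\mathbb EG(x)\ge(\rho/2)^r$. By the envelope formula, the owner's utility at $s=1$ is at least
$$(v/2-2)(\rho/2)^r\ge\eta v,\qquad \eta=\tfrac14(\rho/2)^r .$$

Let $u(v)$ be the user's utility at $s=1$. It is convex, with $u'(v)=A(v,1)$ almost everywhere. The utilities are nonnegative and sum to at most the welfare, so $u+\eta v\le vu'$. Thus $(u/v)'\ge\eta/v$, and
$$u(v)/v\ge\eta\ln(v/8).$$

If $C_1=1$, then $u(v)\le v$ for all $v$, which forces $\eta=0$. If $C_1=\infty$, then
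$$u(v)\le\max_{w\ge0}(vw-w^R)\le v^{R/(R-1)}.$$
Taking $v=8e^{R-1}$ gives $\eta(R-1)\le8e$, which is the second claim. ∎

## V. Extension to Non-Exclusive Data Trading

With non-exclusive data, removing one user may save no cost at all, so VCG payments can vanish. We first repair Algorithm 1. We then drop (A1) and (A2) in the Bayesian setting.

### A. A Prior-Free Mechanism

Let a plan now be the matrix $\mathbf z=(z_{ml})\ge\mathbf 0$, and set
$$x_{mn}=y_{mn}=\Big(\sum_{l\in\mathcal L_n}z_{ml}^\sigma\Big)^{1/\sigma},\qquad \sigma=\max(1,p\ln L). \tag{8}$$
Slightly more data are collected than any one user receives, so every served user affects the amount collected. Algorithm 1 and Proposition 1 apply unchanged to these plans.

*Theorem 3:* Consider non-exclusive data without capacities. Assume (A2) and that losses have increasing increments. Let $K=2$ if gains are required to have decreasing increments, and let $K=M+1$ otherwise. Algorithm 1 with the plans (8) and
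$$\lambda=\big(1+K(R-1)\big)(1+\ln L)$$
is prior-free admissible and has efficiency at least $(e\lambda)^{-\gamma}$.

*Proof:* Write $S(\mathbf y)$ for the total loss, and let $(\mathbf y,\mathbf z)$ be the chosen allocation. Since (8) is homogeneous of degree one, (2) still holds.

Removing a supplier deletes her row or column of $\mathbf y$, together with the associated entries of $\mathbf z$. Each user has only one collector. Lemma 1 applied to $S$ therefore gives $\sum_n\Delta_n\le\Phi^*$ for the collectors.

For the owners, Lemma 1 applied to both $W$ and $S$ gives $\sum_m\Delta_m\le\Phi^*$ when gains have decreasing increments. Otherwise we use $\Delta_m\le\Phi^*$ for each $m$. By (2), the suppliers receive in total at most
$$S+K\Phi^*/\lambda\le\big(1+K(R-1)\big)S. \tag{9}$$

For $l\in\mathcal L_n$, put $\delta_{ml}=(z_{ml}/y_{mn})^\sigma$, with $\delta_{ml}=0$ if $y_{mn}=0$. Removing user $l$ changes $y_{mn}$ to
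$$y_{mn}(1-\delta_{ml})^{1/\sigma}\le y_{mn}(1-\delta_{ml}/\sigma).$$
Let $\mathbf d^l$ have entries $y_{mn}\delta_{ml}/\sigma$ in column $n$ and zeros elsewhere. Bounding $\Phi_{-l}$ by the value of the plan with $l$ removed shows that she pays at least $\lambda[S(\mathbf y)-S(\mathbf y-\mathbf d^l)]$.

Since $\sum_l\mathbf d^l=\mathbf y/\sigma$, Lemma 1 and (A2) show that the users pay in total at least
$$\lambda\big[1-(1-1/\sigma)^p\big]S\ge\frac{\lambda S}{1+\ln L}.$$
The last inequality is trivial if $\sigma=1$. Otherwise it follows from $e^{-1/\ln L}\le\ln L/(1+\ln L)$. These payments cover (9).

For efficiency, take any feasible $(\mathbf y^\circ,\mathbf z^\circ)$, and choose $s\le1$ with $s^{p-b}=e^{-1/r}/\lambda$. Because $L^{1/\sigma}\le e^{1/p}$, the plan $se^{-1/p}\mathbf z^\circ$ collects at most $s\mathbf y^\circ$. Thus
$$W-S\ge\Phi^*\ge s^be^{-1/r}W^\circ-\lambda s^pS^\circ=(e\lambda)^{-\gamma}(W^\circ-S^\circ).\quad∎$$

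### B. Arbitrary Utilities and Capacities

Say that a gain has *complementarity at most* $k\ge1$ if the following holds at every $\mathbf z$. When each coordinate is set to zero independently with probability $1/(2k)$, at least half of the gain remains in expectation.

Subadditive gains have complementarity at most one, since a uniformly random set of coordinates and its complement have the same law. Every gain has complementarity at most $M$, by the union bound. Let $H_L=\sum_{j=1}^L1/j$.

*Theorem 4:* Consider non-exclusive data with any capacities and finite independent priors. Let the losses be arbitrary functions as in Section II-A, and let all possible gains have complementarity at most $k$. Then
$$\mathrm{SB}\ge\tfrac14\,\mathrm{FB}(8kH_L). \tag{10}$$
Suppose in addition that $W_l(s\mathbf z)\ge s^bW_l(\mathbf z)$ and $F(s\mathbf x)\le s^pF(\mathbf x)$ for all gains $W_l$, losses $F$, and $s\in[0,1]$, where $0<b<p$. Then
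$$\mathrm{SB}\ge\tfrac14(8kH_L)^{-\gamma}\,\mathrm{FB}. \tag{11}$$
Both bounds also hold if payments must balance exactly at every profile.

Concave gains satisfy the condition for (11) with $b=1$.

*Proof:* Steps 1 and 2 rederive tools from [19] and [7]. In Steps 3 and 4, we stop the suppliers' chains early and charge a shared loss only once, however many users are active.

*Step 1: The dual.* Let $\pi_i$ be the prior of agent $i$, positive on its support. For each type profile $\mathbf t$, fix any feasible allocation $\omega^\circ(\mathbf t)$ with $\mathbf x=\mathbf y$. Let $\Omega$ be the finite set of feasible allocations obtained from these by setting coordinates to zero. Let $g_i(t;\omega)$ be the gain, or minus the loss, of agent $i$ of type $t$ at allocation $\omega$.

Maximizing welfare over Bayesian admissible mechanisms with outcomes in $\Omega$ is a feasible and bounded linear program. Its variables are the outcome lotteries and the interim payments $P_i(t)$.

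Attach a multiplier $\xi_i(t,t')\ge0$ to the constraint that $t$ does not prefer reporting $t'\ne t$. Attach $\zeta_i(t)\ge0$ to individual rationality and $\alpha\ge0$ to the budget constraint. The dual value is finite only if the coefficient of each payment vanishes:
$$\alpha\pi_i(t)+\sum_{t'}\xi_i(t',t)=\zeta_i(t)+\sum_{t'}\xi_i(t,t'). \tag{12}$$
By strong duality, it suffices to bound the dual value from below for all multipliers satisfying (12). We may assume $\alpha>0$. Indeed, adding $\varepsilon$ to $\alpha$ and $\varepsilon\pi_i(t)$ to each $\zeta_i(t)$ preserves (12) and changes the dual value continuously.

Put $\beta=\alpha/(1+\alpha)$. Let $Q_i$ be the Markov generator with off-diagonal entries
$$Q_i(t,t')=\frac{\xi_i(t',t)}{\alpha\pi_i(t)}.$$
Substituting (12) into the Lagrangian gives the dual value
$$D=(1+\alpha)\,\mathbb E\max_{\omega\in\Omega}\sum_i\varphi_i(t_i;\omega),\qquad \varphi_i(\cdot;\omega)=(I-\beta Q_i)\,g_i(\cdot;\omega). \tag{13}$$

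*Step 2: Two properties of the chains.* Equation (12) gives $\pi_iQ_i=\pi_i-\zeta_i/\alpha\le\pi_i$. Since $e^{\tau Q_i}$ has nonnegative entries, Grönwall's inequality yields
$$\pi_ie^{\tau Q_i}\le e^\tau\pi_i. \tag{14}$$
Also, for fixed $\omega$, differentiating $-e^{-\tau/\beta}e^{\tau Q_i}g_i$ gives
$$\int_0^T\frac{e^{-\tau/\beta}}\beta\,e^{\tau Q_i}\varphi_i\,d\tau=g_i-e^{-T/\beta}e^{TQ_i}g_i. \tag{15}$$
For $T=\infty$, the right side equals $g_i$. For a supplier, $g_i\le0$, so it is at least $g_i$ for every $T$.

*Step 3: Thinning the market.* Fix times $\tau_1,\tau_2,\tau_3>0$ for the owners, collectors, and users. Draw $\mathbf t$ from the prior. Independently for each agent $i$, with $\tau$ the time of her tier, do the following.

- Run her chain from $t_i$ for time $\tau$, ending at $X_i$.
- Declare her *active* with probability $e^{-\tau}$, independently of everything else.
- If she is active, set $\bar t_i=X_i$. Otherwise draw $\bar t_i$ from the distribution $(\pi_i-e^{-\tau}\pi_ie^{\tau Q_i})/(1-e^{-\tau})$.

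The last distribution is valid by (14). The profile $\bar{\mathbf t}$ has exactly the original product prior.

Define $\omega\in\Omega$ from $\omega^\circ(\mathbf t)$ as follows. Keep $x_{mn}=y_{mn}$ if $m$, $n$, and at least one user in the market are active. Keep $z_{ml}$ if $m$, $l$, and the collector of $l$ are active. Set all other coordinates to zero.

Inactive agents receive zero allocations, so their terms in (13) vanish at $\omega$. Using $\omega$ as a candidate for the maximum at $\bar{\mathbf t}$ gives
$$D\ge(1+\alpha)\sum_i\mathbb E\big[\mathbf 1\{i\text{ active}\}\,\varphi_i(X_i;\omega)\big]. \tag{16}$$
Given $\mathbf t$, the allocation of an active agent depends only on which agents in the *other two tiers* are active. In particular, its law does not depend on her own tier's time or on $X_i$.

*Step 4: Averaging over the times.* Draw the three times independently from the density $\alpha^{-1}e^{-\tau/\alpha}$, conditioned on
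$$\tau_1\le T_1=\frac1{2k},\qquad \tau_2\le T_2=\frac12 .$$
The time $\tau_3$ is unrestricted. Average (16), and note that
$$(1+\alpha)\,\alpha^{-1}e^{-\tau/\alpha}\,e^{-\tau}=\beta^{-1}e^{-\tau/\beta}. \tag{17}$$
Integration over an agent's own time is therefore an instance of (15). We bound each contribution conditionally on $\mathbf t$.

User $l$ contributes her expected true gain given that she is active. Her collector is active with probability at least $e^{-1/2}>1/2$. Given the times, each owner is inactive independently with probability at most $1/(2k)$. By monotonicity and the complementarity bound, she contributes at least $W_l^\circ/4$.

Let $\Pi$ be the probability that some user is active. A supplier in tier $j$, with loss $F^\circ$ at $\omega^\circ(\mathbf t)$, incurs no loss if no user is active. Otherwise she incurs at most $F^\circ$. By (15) and (17), she contributes at least
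$$-\frac{\Pi F^\circ}{1-e^{-T_j/\alpha}}. \tag{18}$$

To bound $\Pi$, use $1-(1-e^{-\tau})^L=e^{-\tau}\sum_{j=0}^{L-1}(1-e^{-\tau})^j$ and (17):
$$(1+\alpha)\Pi=\sum_{j=0}^{L-1}\int_0^\infty\frac{e^{-\tau/\beta}}\beta(1-e^{-\tau})^jd\tau\le\sum_{j=0}^{L-1}\int_0^\infty e^{-\tau}(1-e^{-\tau})^jd\tau=H_L .$$
The inequality holds because $(1-e^{-\tau})^j$ is nondecreasing, and an exponential variable of mean $\beta<1$ is stochastically smaller than one of mean $1$.

For $T\le1$,
$$(1+\alpha)(1-e^{-T/\alpha})\ge\frac{(1+\alpha)T}{\alpha+T}\ge T .$$
So (18) is at least $-H_LF^\circ/T_j\ge-2kH_LF^\circ$. Summing over the agents gives
$$D\ge\tfrac14\,\mathbb E\big[W^\circ-8kH_LS^\circ\big].$$
Since $\omega^\circ$ was arbitrary, (10) follows.

*Step 5: The remaining claims.* The scaling in (4) respects capacities and gives $\mathrm{FB}(\mu)\ge\mu^{-\gamma}\mathrm{FB}$ for $\mu\ge1$. This proves (11).

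For exact balance, use the standard transformation [20]. First refund the expected surplus as a lump sum. Then order the agents cyclically and charge agent $i$ the amount $P_i(t_i)-P_{i+1}(t_{i+1})+\mathbb EP_{i+1}$. Interim payments are unchanged, and the charges sum to zero. ∎

### C. Limits of Non-Exclusive Trading

*Theorem 5:* Fix integers $k,L\ge1$ and $0<b\le1\le p$ with $b<p$. There are finite independent priors on the test market with $k$ owners and $L$ users such that
$$\mathrm{SB}\le(1+\gamma)\left(\frac{(1+\gamma)(2+\gamma)}{k(1+\ln L)}\right)^{\gamma}\mathrm{FB}. \tag{19}$$

*Proof:* Take $\theta=\gamma/k$. As in lower bounds for cost sharing [15], use equal-revenue values: $\Pr[v_l\ge s]=1/s$ on $[1,L]$, with an atom of mass $1/L$ at $L$. Then $\mathbb EB=L(1+\ln L)$.

Let $J$ count the users with $v_l=L$. The factorial moments of $J$ are at most one, so $\mathbb EJ^n$ is at most the $n$th Bell number, and hence at most $n^n$. Therefore $\|J\|_{r'}\le\lceil r'\rceil\le2+\gamma$.

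The integral for user $l$ in (6) equals $\mathbb E[v_lw_l\mathbf 1\{v_l<L\}]$. Thus (6) and (7) give
$$(1+1/\theta)\mathcal S\le L\,\mathbb E[Jw]\le L(2+\gamma)\Gamma^{1/r'}\mathcal S^{1/r}.$$
Solve for $\mathcal S$ and apply (7) with $Y=B$:
$$\mathcal W\le\Gamma\,\|B\|_{r'}\left(\frac{L(2+\gamma)}{1+1/\theta}\right)^\gamma .$$
Divide by the limit (5), and use $\|B\|_{r'}\ge L(1+\ln L)$ and $r\gamma=1+\gamma$. Since $1/(1+1/\theta)<\theta$, the resulting ratio is strictly below the coefficient in (19). Hence (19) holds on sufficiently fine grids. ∎

The test market has concave gains of complementarity at most $k$. For $k=1$, it also satisfies (A1). For fixed elasticity bounds, Theorem 5 therefore shows that (11) has the optimal order in $k$ and $L$. Taking $k=1$ and $k=M$ shows the same for the two cases of Theorem 3.

Theorem 5 also shows that (10) is tight in order. With $b=1$ and $p=2$, the test market has $\mathrm{FB}(\mu)=\mathrm{FB}/\mu$. Any general guarantee $\mathrm{SB}\ge\eta\,\mathrm{FB}(\mu)$ must therefore have
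$$\mu/\eta\ge k(1+\ln L)/12,$$
while Theorem 4 achieves $\mu/\eta=32kH_L$. Thus the holdout problem among complementary parties, familiar from [21], and free riding among users multiply in the worst case.

## VI. Numerical Examples

The figures below are evaluations of our formulas, not simulations.

Consider one user with gain $vz$ and two suppliers with losses $c_1z^2$ and $c_2z^2$. Put $c=c_1+c_2$. Here $r=R=2$ and $\lambda=3$.

Algorithm 1 trades $z=v/(6c)$ and charges the user $v^2/(12c)$. It pays supplier $j$ the amount $c_jz^2+v^2/(36c)$, so the budget balances exactly. The welfare is $5v^2/(36c)$, which is $5/9$ of the optimum. By Theorem 2, no admissible mechanism guarantees more.

The functions in the real data experiments of [1] satisfy (A1) and (A2) with $a=0.5329$, $b=0.9131$, $p=2$, and $q=3.5855$. Without capacities, Theorem 1 guarantees about $0.139$ of the optimum on this whole class, at any market size. If all gains have degree $0.5329$ and all losses have degree $3.5855$, the guarantee is about $0.747$ and is optimal.

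The logarithmic gains and exponential losses in the simulations of [1] do not satisfy (A2). For non-exclusive data, they are covered by (10).

## VII. Conclusion

We have studied the three-tier data market without the price-taking hypothesis. For exclusive data without capacities, under (A1) and (A2), one markup makes truthful trade self-financing with a size-independent welfare guarantee. That guarantee is exactly optimal for homogeneous utilities. For non-exclusive data with arbitrary monotone utilities and finite independent priors, the cost of private information is an inflation of losses of order $kH_L$, up to a constant factor in welfare.

Two questions remain open. For fixed $r$ and large $R$, our results place the optimal prior-free efficiency for exclusive data between the orders $R^{-1/(r-1)}$ and $R^{-1/r}$. Also, the mechanism of Theorem 4 solves a linear program over all type profiles, and we do not know a simple auction with the same guarantee.
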